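\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Kn}{\mathcal K_0}
\newcommand{\Ks}{\mathcal K^\star}
\newcommand{\Kh}{\widehat{\mathcal K}}
\newcommand{\Kb}{\bar{\mathcal K}}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathsf T}
\newcommand{\ph}{\varphi}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Practical Stability and Near-Optimality of Adaptive Koopman Predictive
Control without Persistent Excitation\\ via an Augmented Invariant Prior}
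\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forgetting toward a matrix normal invariant prior keeps the estimate of a
Koopman operator bounded without persistent excitation. This does not make the
resulting predictive controller stabilizing: with an isotropic prior covariance,
every prior mean fails on some member of a compact family of controllable plants.
We show that the failure can be removed by redesigning the prior. We append to the
predictor a delayed output, observables that vanish on the plant and inputs that are
not connected to it. On these we specify a prior mean under which the usual
recursion and certainty-equivalent planning become optimistic. For Lipschitz
regressors and globally solved finite-horizon problems, we prove that the adaptive
loop inherits the dissipation inequality of the exact-model controller, up to an
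error that is small in the mean. If the exact-model controller satisfies a standard
decrease condition and the output bounds the lifted state, the adaptive loop is
globally practically stable and meets the exact-model average cost bound to any
prescribed accuracy. For bounded observables and inputs and a discounted cost, it is
near-optimal at all but a prescribed fraction of times, with no controllability
assumption. The results are deterministic and assume nothing about the estimated
models. The operator must lie within a known, arbitrarily large distance of the
offline one, and its variation and the normalized residual must be small on average,
which allows rare jumps of any size within that distance.
\end{abstract}

\section{Introduction}
Koopman predictors give model predictive control (MPC) a nonlinear model that is
linear in its parameters \citep{Korda2018,Lazar2025}, so that it can be updated
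online when the plant changes. Closed-loop data are rarely persistently exciting,
however. \citet{Lazar2026} addressed this for generalized Koopman (GeKo) predictors
with the invariant-prior estimator (IPE), a Kalman filter whose mean and covariance
revert to a prior centered at the offline operator
\citep{VanVaerenbergh2012,Chiuso2026}. Its estimation error is input-to-state stable
for every regressor sequence. Closed-loop stability and prediction error bounds were
left open. They do not follow from boundedness of the estimation error, which also
holds for a predictor that is never updated.

Two classical obstacles stand in the way. The estimated model can be unstabilizable
although the plant is stabilizable, and a wrong model can be confirmed forever by
the data that its own controller generates \citep{Polderman1986}. Adaptive MPC
usually excludes the first obstacle by assumption. The closest guarantee, due to
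\citet{Koehler2026}, projects the estimate onto a known convex set. It requires
either that all models in this set are open-loop exponentially stable, or that the
uncertainty is small. Other approaches give up certainty equivalence. They modify
the estimate using its covariance \citep{Lozano1994}, switch among candidate
controllers \citep{Hespanha2003}, or favor plausible models with a low optimal cost
\citep{Kumar1982,Campi1998}. The last principle, optimism, yields regret bounds for
time-invariant stochastic nonlinear plants, with episodic resets
\citep{Kakade2020,Curi2020} or with stability assumptions on the policy class
\citep{Sukhija2024}. For finite and factored Markov decision processes, optimism can
be placed in the initial model, after which greedy planning suffices
\citep{Szita2009}.

In this paper we place optimism in the invariant prior of a lifted predictor. The
construction rests on three features of the setting of \citet{Lazar2026}. All rows
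of the operator share one gain, so rows whose true value is zero record what the
other rows have not yet learned. Columns that are never excited keep their prior
value, and products of observables and inputs let the planner use this record.
Finally, reversion to the prior restores the record after a plant change. Our
contributions are: \emph{(i)}~an augmented prior for which the IPE and
certainty-equivalent MPC reduce to one additional matrix recursion and a problem in
the original inputs, together with a family of plants on which no prior mean works
without augmentation under isotropic tuning; \emph{(ii)}~a multi-step prediction
error bound and a dissipation inequality for the adaptive loop, which hold for every
excitation level; \emph{(iii)}~global practical stability under a decrease condition
on the true plant only, and discounted near-optimality for bounded observables and
inputs. Both results in \emph{(iii)} require a Lipschitz regressor, a bound on the
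operator, global minimizers, and variation and residuals that are small on average.

\section{Preliminaries}
Let $z_k=\psi(x_k)\in\R^{n_z}$ be the measured lifted state, without the constant
observable, and let $u_k$ belong to a closed set $\U$. The regressor map
$\ph:\R^{n_z}\times\U\to\R^p$ is continuous, contains $z$ as a subvector and
satisfies
\begin{equation}\label{eq:lip}
\norm{\ph(z,u)-\ph(z',u)}\le L_\ph\norm{z-z'},\qquad
\norm{\ph(z,u)}\le L_\ph(1+\norm z+\norm u).
\end{equation}
This covers the GeKo regressor $\ph=\col(1,z)\otimes\Psi_u(u)$, with $\U$ compact
and $\Psi_u$ continuous with first entry one, and the linear Koopman regressor
$\ph=\col(z,u)$ with arbitrary $\U$. For $z=x$, it covers Lipschitz dictionaries
that are re-evaluated at each prediction step. Unmarked norms are Euclidean or
spectral. With $\ph_k=\ph(z_k,u_k)$ and an offline operator $\Kn$, write
\begin{equation}\label{eq:plant}
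z_{k+1}=\Ks_k\ph_k+\xi_k,\qquad B_k=\Ks_k-\Kn,\qquad D_k=\Ks_{k+1}-\Ks_k,\qquad
\sigma_k^2=1+\norm{\ph_k}^2 .
\end{equation}
The residual $\xi_k$ contains disturbances, sensor noise and truncation errors.

\begin{definition}[Plant class]\label{def:class}
Let $g_k=\norm{D_k}_F^2+\norm{\xi_k}^2/\sigma_k^2$. The plant belongs to
$\mathcal P(\beta,\mu,\nu)$ if $\norm{B_k}\le\beta$ for all $k\ge0$ and, along the
closed-loop trajectory, $\sum_{k\in\mathcal I}g_k\le\mu+\nu|\mathcal I|$ for every
finite interval $\mathcal I$ of times.
\end{definition}
The parameter $\mu$ permits abrupt changes, while $\nu$ limits their frequency, the
drift and the residual.

Let $Cz\in\R^{n_y}$ be the output, with its weight absorbed in $C$, and let $y^r_k$
and $u^r_k\in\U$ be bounded references. Fix $R\succ0$, a discount factor
$\gamma\in(0,1]$, a terminal weight $w\ge1$ and a horizon $H\ge2$. Put
$w_{j,h}=w$ for $j=h-1$ and $w_{j,h}=1$ otherwise. For $1\le h\le H$ and
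$U=(\bu_0,\dots,\bu_{h-1})$, define
\begin{equation}\label{eq:mpc}
V_{k,h}(z;\K)=\min_{U\in\U^h}\sum_{j=0}^{h-1}\gamma^j
\Bigl(w_{j,h}\norm{C\bz_j-y^r_{k+j}}^2+\norm{\bu_j-u^r_{k+j}}_R^2\Bigr),
\end{equation}
where $\bz_0=z$ and $\bz_{j+1}=\K\ph(\bz_j,\bu_j)$. Bold symbols denote predictions.
The closed-loop stage cost is $\ell_k=a_k+\norm{u_k-u^r_k}_R^2$, with
$a_k=\norm{Cz_k-y^r_k}^2$.

\subsection{The invariant-prior estimator and certainty equivalence}
Given $r>0$ and $\rho\in[1/2,1)$, the IPE with prior mean $\Kn$ and prior covariance
$rI$ \citep{Lazar2026} starts from $\Kh_0=\Kn$, $P_0=rI$ and computes
\begin{equation}\label{eq:ipe}
\begin{gathered}
S_k=\sigma_k^2+\ph_k^\T P_k\ph_k,\qquad L_k=P_k\ph_k/S_k,\qquad
P_k^+=P_k-S_kL_kL_k^\T,\\
\Kh_{k+1}=\rho\bigl(\Kh_k+(z_{k+1}-\Kh_k\ph_k)L_k^\T\bigr)+(1-\rho)\Kn,\qquad
P_{k+1}=\rho^2P_k^++(1-\rho^2)rI .
\end{gathered}
\end{equation}
Here $(P_k^+)^{-1}=P_k^{-1}+\ph_k\ph_k^\T/\sigma_k^2$, and
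$0\prec P_k^+\preceq P_k\preceq rI$ by induction. The \emph{unaugmented controller}
applies the first input of a minimizer for $V_{k,H}(z_k;\Kh_k)$. For $\gamma=1$,
this is the controller of \citet{Lazar2026} without input-rate penalty, up to a
shift of the indices. Tuning alone cannot make it stabilize all stabilizable plants.

\begin{proposition}[Failure without augmentation]\label{prop:fail}
Let $z=x\in\R$, $\U=\R^2$, $\ph=\col(x,u)$, $C=1$, $R=I$, and let the references be
zero. For every $\Kn$, $r$, $\rho$, $\gamma$, $w$ and $H$, there is a unit vector
$b$ such that the unaugmented controller yields $x_k=2^kx_0$ on the plant
$x_{k+1}=2x_k+b^\T u_k$.
\end{proposition}
\begin{proof}
Choose $b$ such that $t=\col(0,b)$ satisfies $\Kn t=0$. Suppose that $\Kh_kt=0$ and
$P_kt=rt$, which holds for $k=0$. The components of the planned inputs along $b$ are
penalized and do not affect the prediction, so $b^\T u_k=0$. Hence
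$L_k^\T t=r\ph_k^\T t/S_k=0$, and \eqref{eq:ipe} gives $\Kh_{k+1}t=0$ and
$P_{k+1}t=rt$.
\end{proof}

\section{The augmented invariant prior and closed-loop guarantees}
We keep the recursion \eqref{eq:ipe} and certainty equivalence, and apply them to a
larger predictor.

\begin{definition}[Augmented invariant prior]\label{def:prior}
The augmented lifted state is $\col(z,o,\zeta)$, with $o\in\R^{n_y}$ and
$\zeta=\col(\zeta^1,\dots,\zeta^{H-1})$, $\zeta^i\in\R^p$. The measured values of
the new observables are $o_{k+1}=Cz_k$ and $\zeta_k=0$. The auxiliary input is an
$n_y\times(H-1)p$ matrix $\Lambda$ with entries in $[-1,1]$, which has zero cost and
is not applied to the plant. The regressor is
$\col(\ph(z,u),\zeta,\zeta\otimes\operatorname{vec}\Lambda)$. For a gain $M\ge0$,
the augmented prior has covariance $rI$, and its mean is the matrix that represents
\begin{equation}\label{eq:prior}
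z^+=\Kn\ph,\qquad o^+=Cz+\Lambda\zeta,\qquad (\zeta^1)^+=M\ph,\qquad
(\zeta^{i+1})^+=M\zeta^i\quad(1\le i\le H-2).
\end{equation}
The \emph{augmented controller} runs the IPE with this prior. It minimizes the cost
in \eqref{eq:mpc} for $h=H$ over the real and auxiliary inputs, using the current
estimate and with the predicted $\mathbf o_{j+1}$ in place of $C\bz_j$.
\end{definition}

The new observables need not be stored. To see this, define
\begin{equation}\label{eq:Pi}
\Pi_0=I,\qquad \Pi_{k+1}=\rho\,\Pi_k(I-\ph_kL_k^\T)+(1-\rho)I,
\end{equation}
and let $d(y,s)=\min\{\norm{y+v}:\norm v_\infty\le s\}$ for $s\ge0$. Consider the cost
\begin{equation}\label{eq:J}
\begin{gathered}
J_{k,h}(z,s,U;\K,\Pi)=\sum_{j=0}^{h-1}\gamma^j
\Bigl(w_{j,h}\,d(C\bz_j-y^r_{k+j},s_j)^2+\norm{\bu_j-u^r_{k+j}}_R^2\Bigr),\\
\bz_{j+1}=\K\ph(\bz_j,\bu_j),\qquad
s_{j+1}=M\bigl(s_j+\norm{\Pi\ph(\bz_j,\bu_j)}_1\bigr),\qquad \bz_0=z,\quad s_0=s .
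\end{gathered}
\end{equation}
It is continuous and coercive in $U$, so it has a minimizer on $\U^h$.

\begin{proposition}[Reduced form]\label{prop:reduced}
The augmented controller applies the first input of a minimizer $U_k$ of
$J_{k,H}(z_k,0,\cdot\,;\Kh_k,\Pi_k)$, where $\Kh_k$ and $\Pi_k$ are given by
\eqref{eq:ipe} and \eqref{eq:Pi}. For $M=0$, it is the unaugmented controller.
\end{proposition}
\begin{proof}
Every measured regressor has the form $\col(\ph_k,0)$. By induction, the covariance
is $\operatorname{diag}(P_k,rI)$ and the gain is $\col(L_k,0)$, so only the columns
that multiply $\ph$ are updated. The rows of $o$ and of $\zeta^2,\dots,\zeta^{H-1}$
have zero innovation and keep their prior values. The rows of $z$ follow
\eqref{eq:ipe}. The rows of $\zeta^1$ have prior mean $MI$ and zero measurements, so
they equal $M\Pi_k$. Hence the predicted $\zeta$ has $\ell^1$ norm $s_j$ at each
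stage $j\le H-1$. As $\Lambda$ ranges over its box, $\Lambda\zeta$ ranges over
$\{v:\norm v_\infty\le\norm\zeta_1\}$. Since $o$ does not enter the regressor, the
auxiliary inputs can be minimized out stage by stage, which gives \eqref{eq:J}.
\end{proof}

The matrix $\Pi_k$ is the sensitivity of $\Kh_k$ to the prior mean. To separate the
error caused by the prior from the error caused by plant changes and residuals, define
\begin{equation}\label{eq:defs}
\Kb_k=\Ks_k-B_k\Pi_k,\quad F_k=\Kb_k-\Kh_k,\quad
\pi_k=\frac{\norm{\Pi_k\ph_k}}{\sigma_k},\quad
\varepsilon_k=\norm{F_k}_F+\norm{D_k}_F+\frac{\norm{\xi_k}}{\sigma_k}.
\end{equation}

\begin{lemma}[Estimator bounds]\label{lem:est}
For every regressor sequence, $\norm{\Pi_k}\le1$ and
$\norm{\Pi_{k+1}-\Pi_k}\le r\pi_k+2(1-\rho)$. Moreover, for every interval
$\mathcal I$ and every $k$,
\begin{equation}\label{eq:sums}
\sum_{j\in\mathcal I}\pi_j^2\le2p(1+1/r)\bigl(1+(1-\rho)|\mathcal I|\bigr),\qquad
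\varepsilon_k^2\le\frac{6(r+4)}{1-\rho}\sum_{j=0}^k\rho^{k-j}g_j .
\end{equation}
In particular, every plant in $\mathcal P(\beta,\mu,\nu)$ satisfies
\begin{equation}\label{eq:eps}
\sum_{k\in\mathcal I}\varepsilon_k^2\le\frac{6(r+4)}{(1-\rho)^2}\,(\mu+\nu|\mathcal I|).
\end{equation}
\end{lemma}
\begin{proof}
For a matrix $X$ with $p$ columns, put $|X|_k^2=\operatorname{tr}(XP_k^{-1}X^\T)$.
Consider a recursion $X_{k+1}=\rho X_k^++(1-\rho)G_k$, where $X_k^+=X_k-e_kL_k^\T$
and $e_k=X_k\ph_k+v_k$. Expanding with $(P_k^+)^{-1}L_k=\ph_k/\sigma_k^2$ gives the
least squares identity
\[
\operatorname{tr}\bigl(X_k^+(P_k^+)^{-1}(X_k^+)^\T\bigr)
=|X_k|_k^2-\norm{e_k}^2/S_k+\norm{v_k}^2/\sigma_k^2 ,
\]
which is also used by \citet{Lazar2026}. Since $P_k^+\preceq rI$, we have
$P_{k+1}\succeq\rho P_k^++(1-\rho)rI$. The function
$\operatorname{tr}(XP^{-1}X^\T)$ is nonincreasing in $P\succ0$ and jointly convex in
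$(X,P)$. Therefore
\begin{equation}\label{eq:energy}
|X_{k+1}|_{k+1}^2\le\rho\Bigl(|X_k|_k^2-\frac{\norm{e_k}^2}{S_k}
+\frac{\norm{v_k}^2}{\sigma_k^2}\Bigr)+\frac{1-\rho}{r}\norm{G_k}_F^2 .
\end{equation}
Take $X_k=t^\T\Pi_k$, $G_k=t^\T$ and $v_k=0$ for a unit vector $t$. Induction gives
$|t^\T\Pi_k|_k^2\le1/r$, and $P_k\preceq rI$ gives $\norm{\Pi_k}\le1$. The bound on
$\Pi_{k+1}-\Pi_k$ follows from \eqref{eq:Pi} and $\norm{L_k}\le r/\sigma_k$. Next,
take $X_k=\Pi_k$, $G_k=I$ and $v_k=0$. Summing \eqref{eq:energy} over $\mathcal I$
and using $|\Pi_k|_k^2\le p/r$, $S_k\le(1+r)\sigma_k^2$ and $\rho\ge1/2$ proves the
first bound in \eqref{eq:sums}.

Finally, \eqref{eq:plant}, \eqref{eq:ipe} and \eqref{eq:Pi} give $F_0=0$ and
\[
F_{k+1}=\rho\bigl(F_k-(F_k\ph_k+\xi_k)L_k^\T\bigr)+D_k(I-\Pi_{k+1}).
\]
Thus \eqref{eq:energy} applies with $v_k=\xi_k$ and
$\norm{G_k}_F\le2\norm{D_k}_F/(1-\rho)$, and it yields
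$\norm{F_k}_F^2\le r|F_k|_k^2\le\frac{r+4}{1-\rho}\sum_{j<k}\rho^{k-1-j}g_j$. With
$\varepsilon_k^2\le3(\norm{F_k}_F^2+g_k)$, this proves the second bound in
\eqref{eq:sums}. Summing it over $\mathcal I$, and applying
Definition~\ref{def:class} to each shifted interval, gives \eqref{eq:eps}.
\end{proof}

Reversion of the mean enters through the factor $\rho^{k-j}$ in \eqref{eq:sums}. The
part of the error that $\Pi_k$ does not account for fades after a plant change, even
in directions that are never visited again. The next lemma shows that $s_j$ bounds
the effect of the remaining part. Let
$M_0=\max\{1,\,L_\ph(\norm{\Kn}+\beta),\,2\beta\norm C\}$. In the two lemmas and the
theorem that follow, we assume that $\norm{B_k}\le\beta$ for all $k$ and that
$M\ge M_0$.

\begin{lemma}[Prediction error bound]\label{lem:tube}
Let $(\bz_j,s_j)$ be generated by \eqref{eq:J} with $(\Kb_k,\Pi_k)$ and $s_0=0$. Let
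$\bz_j^\star$ be generated by $\Ks_k$ from the same initial state and inputs. Then
$\norm{C(\bz_j-\bz^\star_j)}\le s_j/2$ for all $j$.
\end{lemma}
\begin{proof}
By \eqref{eq:lip} and \eqref{eq:defs}, $\delta_j=\norm{\bz_j-\bz_j^\star}$ satisfies
$\delta_{j+1}\le L_\ph\norm{\Ks_k}\delta_j+\beta\norm{\Pi_k\ph(\bz_j,\bu_j)}_1$ and
$\delta_0=0$. Hence $2\norm C\delta_j\le s_j$ by induction.
\end{proof}

For a constant plant without residual, $\Kb_k=\Kh_k$, and Lemma~\ref{lem:tube} is a
computable multi-step bound for the estimated predictor. It implies that the
planner never overestimates the optimal cost. This alone is insufficient for a
receding horizon, since a plan can rely on a benefit that is postponed at every
step. We also need to control the cost of extending the horizon, and this is the
purpose of the amplification by $M$ at each stage.

Put $m_k=1+\norm{z_k}$, $V^\star_{k,h}=V_{k,h}(z_k;\Ks_k)$ and
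\[
W_{k,h}=\min_{U\in\U^h}J_{k,h}(z_k,0,U;\Kb_k,\Pi_k),\qquad
\Delta_k=\max\{0,\;V^\star_{k,H}-V^\star_{k,H-1}\}.
\]
We write $c_0$ for constants that depend only on $L_\ph$, $\norm{\Kn}$, $\beta$,
$C$, $R$, $\gamma$, $w$, $H$, the dimensions and the bound on the references.
Constants $c_1\ge1$ may also depend on $M$ and $r$. Neither type depends on $\rho$,
$\mu$ or $\nu$, and their values may increase from line to line.

\begin{lemma}[Horizon extension]\label{lem:horizon}
For all $k$ and $1\le h\le H$, it holds that $W_{k,h}\le V^\star_{k,h}\le c_0m_k^2$ and
\begin{equation}\label{eq:extend}
W_{k,H}\le W_{k,H-1}+\Delta_k+c_0m_k^2/M .
\end{equation}
\end{lemma}
\begin{proof}
For a given input sequence, let $y_j=C\bz_j-y^r_{k+j}$ and
$y_j^\star=C\bz_j^\star-y^r_{k+j}$, with the predictions of Lemma~\ref{lem:tube}
started at $z_k$. That lemma gives
\begin{equation}\label{eq:sandwich}
\norm{y_j^\star}-2\sqrt{n_y}\,s_j\le d(y_j,s_j)\le d(y_j^\star,s_j/2)\le\norm{y_j^\star}.
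\end{equation}
Hence $W_{k,h}\le V^\star_{k,h}$. Using the reference inputs as a plan gives
$V^\star_{k,h}\le c_0m_k^2$.

Let $U$ attain $W_{k,H-1}$. Since $R\succ0$, we have $\norm U\le c_0m_k$. By
\eqref{eq:lip}, there is a constant $\bar c$ of type $c_0$ such that
$\norm{y_j^\star}\le\bar c\,m_k$ for $0\le j\le H-1$ along $U$. We distinguish two
cases.

Suppose that $s_{H-1}\ge2\bar c\,m_k$. Then $d(y_{H-1},s_{H-1})=0$ by
\eqref{eq:sandwich}. Appending $u^r_{k+H-1}$ to $U$ adds a stage of zero cost and
changes the weight of stage $H-2$ from $w$ to $1$. Thus $W_{k,H}\le W_{k,H-1}$.

Otherwise, $s_j\le s_{H-1}/M<2\bar c\,m_k/M$ for all $j\le H-2$. For these $j$,
\eqref{eq:sandwich} and $d\ge0$ give
\[
d(y_j,s_j)^2\ge\norm{y_j^\star}^2-4\sqrt{n_y}\,s_j\norm{y_j^\star}
\ge\norm{y_j^\star}^2-c_0m_k^2/M .
\]
Summing yields $W_{k,H-1}\ge V^\star_{k,H-1}-c_0m_k^2/M$. Together with
$W_{k,H}\le V^\star_{k,H}$, this proves \eqref{eq:extend}.
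\end{proof}

\begin{theorem}[Inherited dissipation inequality]\label{thm:diss}
Under the augmented controller, at every time $k$ with $\varepsilon_k\le1$,
\begin{equation}\label{eq:diss}
\ell_k+\gamma W_{k+1,H}\le W_{k,H}+\gamma\Delta_{k+1}
+\Bigl(\frac{c_0}{M}+c_1\bigl(\pi_k+1-\rho+\varepsilon_k\bigr)\Bigr)m_k^2 .
\end{equation}
\end{theorem}
\begin{proof}
We first record a Lipschitz bound. Let $m\ge1$ bound $\norm z$, $\norm{z'}$, $s$,
$s'$ and $\norm U$. Let $\norm\K,\norm{\K'}\le\norm\Kn+2\beta+1$ and
$\norm\Pi,\norm{\Pi'}\le1$, and put
\[
\chi=\norm{z-z'}+|s-s'|+m\norm{\K-\K'}+m\norm{\Pi-\Pi'}.
\]
By \eqref{eq:lip} and induction on $j\le H$, the two predictions $(\bz_j,s_j)$ are
bounded by $c_1m$ and differ by at most $c_1\chi$. Since $d$ is Lipschitz,
\begin{equation}\label{eq:Jlip}
\bigl|J_{k,h}(z,s,U;\K,\Pi)-J_{k,h}(z',s',U;\K',\Pi')\bigr|\le c_1m\chi .
\end{equation}

By Lemma~\ref{lem:est} and $\varepsilon_k\le1$, the operators
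$\Kb_k=\Kn+B_k(I-\Pi_k)$, $\Kb_{k+1}$ and $\Kh_k$ satisfy the norm bound above.
Comparison with the reference inputs shows that $U_k$, and every minimizer for
$W_{k,H}$, have norm at most $c_0m_k$. Thus $\sigma_k\le c_0m_k$ and
$m_{k+1}\le c_0m_k$. Applying \eqref{eq:Jlip} to both minimizers gives
\[
J_{k,H}(z_k,0,U_k;\Kb_k,\Pi_k)\le W_{k,H}+c_1\varepsilon_km_k^2 .
\]
Let $U'$ be $U_k$ without its first input. The left side equals
\[
\ell_k+\gamma J_{k+1,H-1}\bigl(\Kb_k\ph_k,\,M\norm{\Pi_k\ph_k}_1,\,U';\Kb_k,\Pi_k\bigr).
\]
We compare the last cost with $J_{k+1,H-1}(z_{k+1},0,U';\Kb_{k+1},\Pi_{k+1})$, which
is at least $W_{k+1,H-1}$. We have $\norm{\Pi_k\ph_k}_1\le\sqrt p\,\pi_k\sigma_k$ and
\[
z_{k+1}-\Kb_k\ph_k=B_k\Pi_k\ph_k+\xi_k,\qquad
\Kb_{k+1}-\Kb_k=D_k(I-\Pi_{k+1})-B_k(\Pi_{k+1}-\Pi_k).
\]
Hence Lemma~\ref{lem:est} and \eqref{eq:Jlip}, with $m=c_1m_k$, give
\begin{equation}\label{eq:shift}
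\ell_k+\gamma W_{k+1,H-1}\le W_{k,H}+c_1(\pi_k+1-\rho+\varepsilon_k)m_k^2 .
\end{equation}
Combining this with \eqref{eq:extend} at time $k+1$ proves \eqref{eq:diss}.
\end{proof}

For a constant plant without residual, the exact-model controller satisfies
\eqref{eq:diss} with $V^\star$ in place of $W$ and without the last term. In the
adaptive loop, $\Delta_{k+1}$ still refers to the true operator at the measured
state. The coefficient of $m_k^2$ can be made small in the mean by
Lemma~\ref{lem:est}, whatever the excitation.

\subsection{Practical stability and near-optimality}
For stability we use a relaxed dynamic programming condition of the type that is
standard for MPC without terminal constraints \citep{Grimm2005,Gruene2008}.

\begin{assumption}\label{ass:nominal}
We have $\gamma=1$, and there are $L_C>0$, $\alpha\in(0,1]$, $\lambda\ge0$ and a set
$\mathcal Z$, containing all measured lifted states, such that for all
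$z\in\mathcal Z$ and all $k$,
\begin{equation}\label{eq:nominal}
\norm z\le L_C(1+\norm{Cz}),\qquad
V_{k,H}(z;\Ks_k)-V_{k,H-1}(z;\Ks_k)\le(1-\alpha)\norm{Cz-y^r_k}^2+\lambda .
\end{equation}
\end{assumption}

The first inequality holds if $C$ is injective or $\mathcal Z$ is bounded. For a
constant plant without residual, the second bounds the average cost of the
exact-model controller by $\lambda/\alpha$. It follows from cost controllability, as
in \citet{Grimm2005}. Indeed, let $w=1$, let the references be constant, and let
$\mathcal Z$ be invariant under the maps $z\mapsto\Ks_k\ph(z,u)$. Write
$a(z)=\norm{Cz-y^r}^2$, and suppose that
\begin{equation}\label{eq:cc}
V_{k,h}(z;\Ks_k)\le\Gamma a(z)+\lambda_0\qquad\text{for all }z\in\mathcal Z,\ h\le H,
\end{equation}
with $\Gamma\ge1$. An optimal plan of length $H-1$ has a stage with
$a(\bz_j)\le(\Gamma a(z)+\lambda_0)/(H-1)$. Replanning from that stage increases the
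cost by at most $\Gamma a(\bz_j)+\lambda_0$. For $H>1+\Gamma^2$, this gives
$\alpha=1-\Gamma^2/(H-1)$ and $\lambda=2\lambda_0$.

\begin{theorem}[Global practical stability]\label{thm:stab}
Fix $L_C$, $\alpha$, $\lambda$ and $\beta,\mu,r,\delta>0$. There exist $M$,
$\rho<1$ and $\nu,c,\tau>0$ such that, for every plant in
$\mathcal P(\beta,\mu,\nu)$ that satisfies Assumption~\ref{ass:nominal} and every
initial state, the augmented controller achieves
\begin{equation}\label{eq:stab}
\norm{z_k}^2\le c\bigl(1+e^{-\tau k}\norm{z_0}^2\bigr),\qquad
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\ell_k\le\frac\lambda\alpha+\delta .
\end{equation}
If an arbitrary bounded sequence is added to the residual and
Assumption~\ref{ass:nominal} still holds, then $z_k$ remains bounded.
\end{theorem}
\begin{proof}
The parameters are chosen in the order $\theta$, $M$, $\rho$, $\nu$, with $\nu\le1$.
Put $Y_k=1+W_{k,H}-(1-\alpha)a_k$. Since $a_k\le W_{k,H}\le c_0m_k^2$, the first
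inequality in \eqref{eq:nominal} gives a constant $c_2$, independent of these four
parameters, such that
\[
m_k^2/c_2\le Y_k\le c_2m_k^2,\qquad \max\{m_k^2,Y_k\}\le c_2(1+\ell_k).
\]
Fix $\theta\in(0,1]$ so small that $\alpha'=\alpha-4c_2\theta$ satisfies
$\alpha'\ge\alpha/2$ and $(\alpha+\lambda)/\alpha'-1\le\lambda/\alpha+\delta/3$.
With $c_0$ and $c_1$ as in \eqref{eq:diss}, fix $M\ge\max\{M_0,c_0/\theta\}$ and
require $c_1(1-\rho)\le\theta$. Call a time $k$ \emph{regular} if
$c_1\varepsilon_k\le\theta$.

\emph{One-step bounds.} At a regular time, \eqref{eq:diss}, \eqref{eq:nominal} and
$c_1\pi_k\le\theta+c_1^2\pi_k^2/\theta$ give
$Y_{k+1}\le Y_k-\alpha\ell_k+\lambda+(4\theta+c_1^2\pi_k^2/\theta)m_k^2$. With
$c_3=c_1^2c_2/\theta$ and $\tau=\alpha/(8c_2)$, it follows that
\begin{equation}\label{eq:regular}
Y_{k+1}\le Y_k-\alpha'(1+\ell_k)+\alpha+\lambda+c_3\pi_k^2Y_k
\le e^{-4\tau+c_3\pi_k^2}\,Y_k+1+\lambda .
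\end{equation}
At any time, \eqref{eq:eps} with $|\mathcal I|=1$ bounds $\varepsilon_k$, and hence
$\norm{\Kh_k}$. Comparison with the reference inputs then bounds $\norm{u_k}/m_k$,
and \eqref{eq:plant} bounds $m_{k+1}/m_k$. Thus
\begin{equation}\label{eq:growth}
Y_{k+1}+\ell_k\le GY_k,
\end{equation}
where $G\ge1$ depends on $\rho$ and $\mu$, but not on $\nu$.

\emph{Boundedness.} By \eqref{eq:sums}, for $\rho$ close to one we have
$c_3\sum_{k\in\mathcal I}\pi_k^2\le c_4+2\tau|\mathcal I|$ on every interval, with
$c_4$ independent of $\rho$. By \eqref{eq:eps}, the number $b(\mathcal I)$ of
irregular times in $\mathcal I$ is at most $c_5(\mu+\nu|\mathcal I|)$, with $c_5$
independent of $\nu$. Use \eqref{eq:regular} at regular times and \eqref{eq:growth}
at the others. The product over $\mathcal I$ of the factors that multiply $Y_k$ is
at most
\begin{equation}\label{eq:product}
e^{c_4-2\tau|\mathcal I|}\,(Ge^{4\tau})^{b(\mathcal I)} .
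\end{equation}
If $c_5\nu\log(Ge^{4\tau})\le\tau$, this is at most a constant times
$e^{-\tau|\mathcal I|}$. Therefore
\begin{equation}\label{eq:Y}
Y_k\le c_6\bigl(1+e^{-\tau(k-j)}Y_j\bigr),\qquad k\ge j,
\end{equation}
with $c_6$ independent of $\nu$. This proves the first claim.

\emph{Average cost.} For all large $k$, we have $Y_k\le2c_6$. Let
$c_7=1+e^{c_4}(1+\lambda)/(1-e^{-2\tau})$, which is independent of $\rho$, and
choose $T$ with $2c_6e^{c_4-2\tau T}\le1$. If $k$ is large and $k-T,\dots,k$ are
all regular, then \eqref{eq:regular} and \eqref{eq:product} give $Y_k\le c_7$. The
other times have upper density at most $(T+1)c_5\nu$, and for large $k$ they satisfy
$Y_{k+1}-Y_k+\alpha'(1+\ell_k)\le2Gc_6$ by \eqref{eq:growth} and $Y_k\ge1$. Summing
this and the first inequality in \eqref{eq:regular}, and using \eqref{eq:sums}, gives
\[
\alpha'\Bigl(1+\limsup_{N\to\infty}\frac1N\sum_{k<N}\ell_k\Bigr)
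\le\alpha+\lambda+2c_3c_7\,p(1+1/r)(1-\rho)+2Gc_6(T+1)c_5\nu .
\]
Choose $\rho$, and then $\nu$, so that the last two terms are each at most
$\alpha'\delta/3$. This proves the second claim.

\emph{Bounded disturbances.} The proof of \eqref{eq:Y} uses $\mu$ and $\nu$ only
through \eqref{eq:eps} on subintervals of $[j,k-1]$. Reduce $\nu$ so that it also
applies with $(2\mu,5\nu)$. Now add to the residual a sequence bounded by $\omega$.
Then $g_k$ is replaced by at most $2g_k+2\omega^2/\sigma_k^2$. By \eqref{eq:sums},
$\varepsilon_k$ is still bounded, so \eqref{eq:growth} holds with some $G_\omega$.
Let $[k_0,k_1]$ be a maximal, possibly infinite, interval on which
$\norm{z_k}^2\ge\omega^2/\nu$. Then $Y_{k_0}$ has a bound that does not depend on
the interval. Choose $T_\omega$ with $2\omega^2\rho^{T_\omega}\le\nu$. Since
$\sigma_k\ge\norm{z_k}$, \eqref{eq:sums} shows that \eqref{eq:eps} holds with
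$(2\mu,5\nu)$ on subintervals of $[k_0+T_\omega,k_1]$. Thus $Y_k$ grows by at most
the factor $G_\omega^{T_\omega}$ in the first $T_\omega$ steps and obeys
\eqref{eq:Y} on the rest of the interval.
\end{proof}

The same argument gives a guarantee for the unaugmented controller, at the price of
an assumption on models other than the true one.

\begin{corollary}[Unaugmented controller]\label{cor:plain}
Theorem~\ref{thm:stab} holds with $M=0$ if \eqref{eq:nominal} is required for every
operator $\Ks_k-B_k\Pi$ with $\norm\Pi\le1$ in place of $\Ks_k$.
\end{corollary}
\begin{proof}
For $M=0$, we have $W_{k,h}=V_{k,h}(z_k;\Kb_k)\le c_0m_k^2$, and the proof of
\eqref{eq:shift} is unchanged. Since $\norm{\Pi_k}\le1$, the assumption gives
$W_{k,H}\le W_{k,H-1}+(1-\alpha)a_k+\lambda$. This replaces \eqref{eq:extend} and
\eqref{eq:nominal} in the proof of Theorem~\ref{thm:stab}.
\end{proof}

With discounting, $\Delta_k$ is small for a long horizon whether or not the plant is
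controllable. Let $\U$ be compact, let $\psi$ be bounded on a set $\mathcal X$, and
let $x_{k+1}=f_k(x_k,u_k)$ for maps $f_k:\mathcal X\times\U\to\mathcal X$. Denote by
$V_k^{\mathrm{opt}}(x)$ the infimum, over all input sequences, of the
infinite-horizon discounted stage cost of the plant $f_k$ started at $x$, with the
references from time $k$ onward.

\begin{theorem}[Near-optimality]\label{thm:opt}
In this setting, fix $\gamma<1$ and $\beta,\mu,r,\delta>0$. There exist $H$, $M$,
$\rho<1$, $\nu>0$ and $N_0$ with the following property. Let the plant belong to
$\mathcal P(\beta,\mu,\nu)$ and satisfy
$\norm{\psi(f_k(x,u))-\Ks_k\ph(\psi(x),u)}^2\le\nu$ on $\mathcal X\times\U$ for all
$k$. Then, under the augmented controller,
\begin{equation}\label{eq:opt}
\sum_{j=0}^\infty\gamma^j\ell_{k+j}\le V_k^{\mathrm{opt}}(x_k)+\delta
\end{equation}
holds at all but at most $N_0+\delta|\mathcal I|$ times $k$ of every interval
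$\mathcal I$.
\end{theorem}
\begin{proof}
Let $\bar\ell$ bound the stage cost on $\mathcal X\times\U$, let $\bar m$ bound
$1+\norm\psi$, and put $e_H=\gamma^{H-2}\bar\ell\,(w+1/(1-\gamma))$. Take $\nu\le1$.
By \eqref{eq:lip}, the predictions of $\Ks_k$ over $H$ steps are within
$c_0\sqrt\nu$ of the lifted trajectory of $f_k$, for every input sequence. Hence
\[
|V^\star_{k,h}-V_k^{\mathrm{opt}}(x_k)|\le e_H+c_0\sqrt\nu\quad(h=H-1,H),\qquad
\Delta_k\le2(e_H+c_0\sqrt\nu).
\]
Let $\theta\in(0,1]$ and $1-\rho\le\theta$. Suppose that $\pi_j\le\theta$ and
$\varepsilon_j\le\theta$ for $k\le j<k+H$. Multiply \eqref{eq:diss} at time $k+j$ by
$\gamma^j$ and sum over $0\le j<H$. Since $W_{k+H,H}\ge0$ and
$W_{k,H}\le V^\star_{k,H}$, and since the costs from time $k+H$ onward contribute at
most $e_H$, we obtain
\[
\sum_{j=0}^\infty\gamma^j\ell_{k+j}\le V_k^{\mathrm{opt}}(x_k)
+\frac{4(e_H+c_0\sqrt\nu)+(c_0/M+3c_1\theta)\bar m^2}{1-\gamma}.
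\]
Choose $H$, then $M\ge M_0$, then $\theta$, so that the fraction is at most $\delta$
for all small $\nu$. The supposition fails for at most
$H\theta^{-2}\sum_j(\pi_j^2+\varepsilon_j^2)$ times $k\in\mathcal I$, where the sum
runs over an interval of length $|\mathcal I|+H$. By \eqref{eq:sums} and
\eqref{eq:eps}, this number is at most $N_0+\delta|\mathcal I|$ if $\rho$ is close
to one and $\nu$ is then small enough.
\end{proof}

\begin{remark}[Relation with previous works]
The augmented controller is certainty equivalent in form and optimistic in effect,
and several of its ingredients are known. For least squares without forgetting, the
representation $\Ks=\Kh_k+B\Pi_k$ underlies the estimate modification of
\citet{Lozano1994}. Measuring novelty by the part of a fixed function that a learner
has not yet fitted is the idea of \citet{Osband2018} and \citet{Burda2019}.
Auxiliary inputs that realize optimism appear in \citet{Curi2020}. The two cases in
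the proof of Lemma~\ref{lem:horizon} resemble the explore-or-exploit argument of
\citet{Brafman2002}. Nonconvex plant families can also be stabilized by switching
\citep{Hespanha2003}. To our knowledge, the new elements are the realization of
optimism by one fixed Gaussian prior for general dictionaries, and the transfer
\eqref{eq:extend}--\eqref{eq:diss} of the exact-model inequality to a receding-horizon
loop with a changing plant. In contrast to \citet{Koehler2026},
Theorem~\ref{thm:stab} allows open-loop instability together with large uncertainty.
That work, in turn, treats soft state constraints and gives bounds that are linear
in the disturbance energy, which we do not.
\end{remark}

\begin{remark}[Limitations]
The recursion \eqref{eq:Pi} costs $O(p^2)$ operations per sample, and \eqref{eq:J}
has the same decision variables as \eqref{eq:mpc}. However, \eqref{eq:J} is nonconvex
even for a linear Koopman predictor, and the proofs use a global minimizer. The
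constant $c_1$ grows exponentially with $H$, so the admissible values of $1-\rho$
and $\nu$ are conservative. The state bound $c$ depends on $\rho$ and can be large.
Since $\nu$ depends on the dictionaries, the theorems do not assert that enlarging
the dictionaries always makes the truncation error admissible.
\end{remark}

\section{Examples}
The following examples verify the assumptions analytically.

\emph{Unknown actuator direction:} Consider the plants $x^+=2x+b^\T u$, $\norm b=1$,
of Proposition~\ref{prop:fail}, with $\gamma=w=1$. Then $V_{k,h}(x;\Ks_k)=p_hx^2$,
where $p_1=1$ and $p_{h+1}=1+4p_h/(1+p_h)$. Thus $p_3=4$ and $p_4=4.2$, and
Assumption~\ref{ass:nominal} holds with $H=4$, $\alpha=0.8$ and $\lambda=0$. For
every offline operator, the unaugmented controller diverges on some member of this
family. By Theorem~\ref{thm:stab}, a single augmented prior keeps the state bounded
and the average cost at most $\delta$ on all members. This remains true if $b$ jumps
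arbitrarily on the unit circle at sufficiently separated times.

\emph{Bilinear plant with bounded input:} Let $x^+=(2+bu)x$ with $b\in\{-2,2\}$,
$|u|\le1$, $\ph=\col(1,x)\otimes\col(1,u)$, $C=1$ and zero references. One input
steers the state to zero, so \eqref{eq:cc} holds with $\Gamma=1$ and $\lambda_0=R$.
With $H=3$, Theorem~\ref{thm:stab} gives global boundedness and an average cost of
at most $4R+\delta$ under sufficiently rare sign changes of $b$. Every convex model
set that contains both plants also contains the unstabilizable model $x^+=2x$.

\emph{Pointing with unknown axes:} Let $x$ be a unit vector in $\R^3$ and
$x^+=O_1O(u)O_2x$, where $O(u)$ is the rotation by the angle $u$ about a fixed axis
and $O_1$, $O_2$ are unknown rotations. The GeKo predictor with $z=x$ and
$\Psi_u(u)=\col(1,\cos u,\sin u)$ is exact, and its operators are uniformly bounded.
Theorem~\ref{thm:opt} applies for any compact input set and any bounded output
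reference, reachable or not, if $O_1$ and $O_2$ change slowly or rarely enough.

\section{Conclusions}
Without persistent excitation, an invariant prior on the original lifted coordinates
need not yield a stabilizing controller. We constructed an augmented prior under
which the same estimator and certainty-equivalent planning inherit the dissipation
inequality of the exact-model controller. For Lipschitz regressors, bounded
operators, global minimizers, and variation and residuals that are small on average,
this gives global practical stability under Assumption~\ref{ass:nominal}, and
discounted near-optimality for bounded observables and inputs. Guarantees for local
solvers, constants that are polynomial in the horizon, and state constraints remain
open.

\begin{thebibliography}{99}\small
\bibitem[Brafman and Tennenholtz(2002)]{Brafman2002}
R.~I. Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for
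near-optimal reinforcement learning. \emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Burda et~al.(2019)]{Burda2019}
Y.~Burda, H.~Edwards, A.~Storkey, and O.~Klimov. Exploration by random network
distillation. In \emph{ICLR}, 2019.

\bibitem[Campi and Kumar(1998)]{Campi1998}
M.~C. Campi and P.~R. Kumar. Adaptive linear quadratic Gaussian control: The
cost-biased approach revisited. \emph{SIAM Journal on Control and Optimization},
36(6):1890--1907, 1998.

\bibitem[Chiuso et~al.(2026)]{Chiuso2026}
A.~Chiuso, F.~D\"orfler, and K.~Moffat. Forgetting while remembering, an invariant
online data-driven predictive control formulation. arXiv:2609.18827, 2026.

\bibitem[Curi et~al.(2020)]{Curi2020}
S.~Curi, F.~Berkenkamp, and A.~Krause. Efficient model-based reinforcement learning
through optimistic policy search and planning. In \emph{NeurIPS}, 2020.

\bibitem[Grimm et~al.(2005)]{Grimm2005}
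G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel. Model predictive control: For
want of a local control Lyapunov function, all is not lost. \emph{IEEE Transactions
on Automatic Control}, 50(5), 2005.

\bibitem[Gr\"une and Rantzer(2008)]{Gruene2008}
L.~Gr\"une and A.~Rantzer. On the infinite horizon performance of receding horizon
controllers. \emph{IEEE Transactions on Automatic Control}, 53(9), 2008.

\bibitem[Hespanha et~al.(2003)]{Hespanha2003}
J.~P. Hespanha, D.~Liberzon, and A.~S. Morse. Overcoming the limitations of adaptive
control by means of logic-based switching. \emph{Systems \& Control Letters}, 49(1), 2003.

\bibitem[Kakade et~al.(2020)]{Kakade2020}
S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun. Information
theoretic regret bounds for online nonlinear control. In \emph{NeurIPS}, 2020.

\bibitem[K\"ohler(2026)]{Koehler2026}
J.~K\"ohler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems.
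arXiv:2603.17843, 2026.

\bibitem[Korda and Mezi\'c(2018)]{Korda2018}
M.~Korda and I.~Mezi\'c. Linear predictors for nonlinear dynamical systems: Koopman
operator meets model predictive control. \emph{Automatica}, 93, 2018.

\bibitem[Kumar and Becker(1982)]{Kumar1982}
P.~R. Kumar and A.~Becker. A new family of optimal adaptive controllers for Markov
chains. \emph{IEEE Transactions on Automatic Control}, 27(1), 1982.

\bibitem[Lazar(2025)]{Lazar2025}
M.~Lazar. From product Hilbert spaces to the generalized Koopman operator and the
nonlinear fundamental lemma. arXiv preprint, 2025.

\bibitem[Lazar(2026)]{Lazar2026}
M.~Lazar. Adaptive Koopman predictive control without persistent excitation via
matrix normal invariant priors. arXiv:2611.20355, 2026.

\bibitem[Lozano and Zhao(1994)]{Lozano1994}
R.~Lozano and X.-H. Zhao. Adaptive pole placement without excitation probing
signals. \emph{IEEE Transactions on Automatic Control}, 39(1), 1994.

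\bibitem[Osband et~al.(2018)]{Osband2018}
I.~Osband, J.~Aslanides, and A.~Cassirer. Randomized prior functions for deep
reinforcement learning. In \emph{NeurIPS}, 2018.

\bibitem[Polderman(1986)]{Polderman1986}
J.~W. Polderman. On the necessity of identifying the true parameter in adaptive LQ
control. \emph{Systems \& Control Letters}, 8(2), 1986.

\bibitem[Sukhija et~al.(2024)]{Sukhija2024}
B.~Sukhija, L.~Treven, F.~D\"orfler, S.~Coros, and A.~Krause. NeoRL: Efficient
exploration for nonepisodic RL. In \emph{NeurIPS}, 2024.

\bibitem[Szita and L\H{o}rincz(2009)]{Szita2009}
I.~Szita and A.~L\H{o}rincz. Optimistic initialization and greediness lead to
polynomial time learning in factored MDPs. In \emph{ICML}, 2009.

\bibitem[Van~Vaerenbergh et~al.(2012)]{VanVaerenbergh2012}
S.~Van~Vaerenbergh, M.~L\'azaro-Gredilla, and I.~Santamar\'ia. Kernel recursive
least-squares tracker for time-varying regression. \emph{IEEE Transactions on Neural
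Networks and Learning Systems}, 23(8), 2012.
\end{thebibliography}
\end{document}
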